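\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tin}{T_{\mathrm{in}}}
\newcommand{\Tout}{T_{\mathrm{out}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\essinf}{ess\,inf}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
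\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\LARGE \bf Prediction Horizons for Control Barrier Functions That Are Independent of Obstacles and Team Size: A Trichotomy for a Class of Flat Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a single prediction horizon yields a nearly maximal safe set for all static configuration constraints and any number of identical agents. The limits of an agent are given by an envelope, that is, a closed condition on its configuration and its first $k\geq2$ derivatives which bounds these derivatives. A reserve $\eps$ in the limits is allowed. Suppose that the envelope is densely filled by $C^k$ motions that exist for all times, and that one of them is not recurrent. Then the required horizon is of order $\log(1/\eps)$, or it is superlogarithmic but $O(1/\eps)$, or it is infinite for all small $\eps$. The case is decided by testing the envelope of one agent for invariance under a one-parameter family of linear flows. For stable all-pole plants, the test reduces to the monotonicity of an impulse response, and it fails for a plant without overshoot. If the input sets are convex and the test holds uniformly for slightly tightened limits, we construct Lipschitz continuous Control Barrier Functions (CBF) that converge to a CBF of the viability kernel, at a rate independent of the obstacles and the team size. We close with a consequence for Model Predictive Control (MPC).
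\end{abstract}

\section{Introduction}

A \emph{Control Barrier Function} (CBF) certifies that a set of states can be rendered invariant \cite{Wieland2007,Ames2019}. Given a system and a state constraint
\begin{align}
\label{eq:system}
\dot x=f(x,u),\quad u\in\calU(x),\qquad h(x)\geq0,
\end{align}
one looks for a CBF whose zero-superlevel set satisfies the constraint and is as large as possible. The best possible set is the viability kernel. It is defined over an infinite horizon, whereas predictions are finite.

Two finite approximations are in use. Hamilton-Jacobi reachability analysis, as in \cite{Choi2021}, computes the states that can remain feasible for a time $T$. This is an outer approximation and need not be invariant. Predictive constructions \cite{Gurriet2018,Wabersich2023,Wiltz2023} compute the states that can safely reach a known set within the time $T$, which is an inner approximation.

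Our starting point is the construction of Wiltz, Tan and Dimarogonas \cite{Wiltz2023}, extended in \cite{Wiltz2025}. They select the horizon from the time that the system needs to reach a known set $\calF$ \emph{when the state constraint is ignored}. If $\calF$ consists of states at rest, this suggests a horizon that is a property of the dynamics alone, and that is the same for a large team as for one agent. It is shown in \cite{Wiltz2023} that the safe set grows with $T$, but its distance to the viability kernel is not bounded. Lipschitz continuity of the resulting function is a hypothesis in both papers. We therefore ask for which systems a horizon chosen from the dynamics alone loses almost nothing.

Earlier work gives partial answers. Finite determination and sufficient horizons are known for a given system with given constraints \cite{Gutman1987,Boccia2014}, and the bounds depend on those constraints. For manipulators, La Rocca et al.\ \cite{LaRocca2023} use the time scaling of Hollerbach \cite{Hollerbach1984} to prove that the viability kernel is star-shaped in the velocity. They assume that every viable state can be brought to rest, and they increase the horizon until their computation converges. As \cite{Lunardi2026} notes, this assumption does not hold in full generality. Slowing down along a path is a classical technique \cite{Dahl1990}. We are not aware of a necessary and sufficient condition for the existence of a uniform horizon.

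In this paper, we give such a condition for teams of identical agents with static configuration constraints. The limits of an agent must be a closed condition on its configuration and finitely many of its derivatives, and they must bound these derivatives. This is the form taken by differentially flat systems \cite{Fliess1995} whose obstacles involve the flat output. We attach to one agent a set $\calA\subseteq[0,\infty)$ of \emph{braking rates}, defined by a linear invariance test. Under a richness assumption on the motions of the agent (Ass.~\ref{ass:rich}), the horizon required at a reserve $\eps$ is
\begin{itemize}
\item of order $\log(1/\eps)$ if $a^{\ast}=\max\calA>0$, with the exact leading constant $1/a^{\ast}$ for the outer approximation;
\item superlogarithmic but $O(1/\eps)$ if $\calA=\{0\}$;
\item infinite for all small $\eps$ if $\calA=\emptyset$.
\end{itemize}
All three cases occur. The last one contains a stable and controllable linear plant that can hold each of its reachable positions. Hence controllability does not decide the question.

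The main difficulty is necessity. We show that a suitable team can be forced to brake all motions of an agent with one common time reparametrization, and that such a reparametrization can exist only if an exponential one does. The proof uses the tangent wedge of a semigroup \cite{Hilgert1989} and, in the spirit of \cite{Choquet1960}, finds an exponential in a translation-invariant cone of positive functions.

Sec.~\ref{sec:prelim} introduces the system class. Sec.~\ref{sec:construction} determines the horizon and constructs the CBF. Sec.~\ref{sec:mpc} treats MPC, and Sec.~\ref{sec:conclusion} concludes.

\paragraph*{Notation} Trajectories are set in boldface, and $\|\cdot\|$ is the Euclidean norm. For a closed set $\calZ$, we write $\calZ^{\eps}:=\{\zeta\mid\dist(\zeta,\calZ)\leq\eps\}$. We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi<1$ on $(0,1)$, and $\chi=1$ on $[1,\infty)$.

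\section{Preliminaries}
\label{sec:prelim}

\subsection{Envelopes and Teams}

Fix $k\geq2$. An agent has a configuration $q\in\bbR^d$. A \emph{motion} is a $C^{k-1}$ curve $\bm q$ whose derivative of order $k-1$ is locally Lipschitz. Its \emph{jet} is $j\bm q:=(\bm q,\dot{\bm q},\dots,\bm q^{(k)})$. Points of the jet space are written as $\zeta=(z_0,\dots,z_k)$, and $\Pi\zeta:=(z_0,0,\dots,0)$ is the corresponding jet at rest.

\begin{definition}[Envelope]
An \emph{envelope} is a closed set $\calZ\subseteq(\bbR^d)^{k+1}$ on which $\|\zeta-\Pi\zeta\|\leq B$ for some constant $B$. A \emph{$\calZ$-motion} is a motion with $j\bm q(t)\in\calZ$ almost everywhere (a.e.). It is \emph{complete} if it is defined on $\bbR$.
\end{definition}

A \emph{team} consists of $N$ agents, and a $\calZ$-motion of the team is an $N$-tuple of $\calZ$-motions. The state $x$ collects all derivatives of order $0,\dots,k-1$. The input $u$ collects those of order $k$, and $\calU(x)$ is the set of inputs for which every agent has its jet in $\calZ$. This gives a system of the form~\eqref{eq:system}. The function $h$ is any Lipschitz function of the joint configuration $(q_1,\dots,q_N)$. It can describe obstacles, collisions between agents, and other couplings.

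\subsection{Control Barrier Functions}

\begin{definition}[CBF]
\label{def:cbf}
A locally Lipschitz function $b$ is a \emph{CBF} if there is a class $\mathcal K$ function $\alpha$ such that, whenever $b(x)\geq0$,
\begin{align*}
\sup_{u\in\calU(x)}\limsup_{\sigma\downarrow0}\frac{b(x+\sigma f(x,u))-b(x)}{\sigma}\geq-\alpha(b(x)).
\end{align*}
\end{definition}

This is the condition of \cite{Wiltz2023} wherever the one-sided derivative exists. We use two standard facts \cite{Aubin1984}.

\emph{Nagumo's theorem.} For a closed set $\calZ$ and a matrix $A$, we have $e^{-\theta A}\calZ\subseteq\calZ$ for all $\theta\geq0$ if and only if $\liminf_{\sigma\downarrow0}\sigma^{-1}\dist(\zeta-\sigma A\zeta,\calZ)=0$ for all $\zeta\in\calZ$.

\emph{Compactness.} Suppose that the sections of an envelope $\calZ$ in the variable $z_k$ are convex. Then each sequence of $\calZ$-motions on $[0,\infty)$ with a common initial state has a subsequence whose states converge locally uniformly to those of a $\calZ$-motion.

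\subsection{Clocks}

A \emph{clock} is a scalar function $s(t)$ with the regularity of a motion. Its \emph{rate} is $\lambda:=\dot s$. We set
\begin{align*}
w:=1-\lambda,\quad \omega=(\omega_0,\dots,\omega_{k-1}):=(w,\dot w,\dots,w^{(k-1)}).
\end{align*}
By the chain rule,
\begin{align}
\label{eq:chain}
j(\bm q\circ s)(t)=G(\omega(t))\,j\bm q(s(t)),
\end{align}
where the matrix $G(\omega)$ is polynomial in $\omega$. It satisfies $(G\zeta)_0=z_0$, $(G\zeta)_1=\lambda z_1$, and
\begin{align}
\label{eq:triangular}
(G\zeta)_i=\lambda^iz_i+\dots+\lambda^{(i-1)}z_1,\qquad 2\leq i\leq k.
\end{align}
The omitted terms are multiples of $z_2,\dots,z_{i-1}$. Their coefficients are polynomials in $\lambda,\dots,\lambda^{(i-2)}$ in which every monomial contains a derivative of $\lambda$. Linearization at the identity clock gives $G(\omega)=I-A(\omega)+O(\|\omega\|^2)$ with
\begin{align}
\label{eq:A}
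(A(\omega)\zeta)_i=\sum_{l=1}^{i}\binom{i}{l}\omega_{l-1}\,z_{i-l+1},\qquad 0\leq i\leq k.
\end{align}
Neither $(G(\omega)-I)\zeta$ nor $A(\omega)\zeta$ depends on $z_0$. For $a\in\bbR$, we define
\begin{align*}
\gamma(a):=(1,a,\dots,a^{k-1}),\qquad A_a:=A(\gamma(a)).
\end{align*}

\section{CBF Construction}
\label{sec:construction}

\subsection{Problem Setting}

Fix $N$ and $h$. Let $\calV_T(\calZ)$ be the set of initial states of $\calZ$-motions with $h\geq0$ on $[0,T]$. The viability kernel $\calV_\infty(\calZ)$ is defined in the same way on $[0,\infty)$. Let $\calS_T(\calZ)\subseteq\calV_\infty(\calZ)$ be the set of states for which the motion can be chosen constant on $[T,\infty)$. This is the safe set of the terminal-constraint construction in \cite{Wiltz2023} if $\calF$ is the set of feasible states at rest.

We regard $\calZ$ as the nominal limits and $\calZ^\eps$ as the limits including a reserve. The constraint $h\geq0$ is never relaxed. Define
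\begin{align*}
\Tout(\eps)&:=\inf\{T\mid\calV_T(\calZ)\subseteq\calV_\infty(\calZ^\eps)\ \text{for all }N,h\},\\
\Tin(\eps)&:=\inf\{T\mid\calV_\infty(\calZ)\subseteq\calS_T(\calZ^\eps)\ \text{for all }N,h\},
\end{align*}
with $\inf\emptyset=\infty$. Beyond $\Tout$, feasibility over the horizon proves safety for all times. Beyond $\Tin$, the predictive construction captures every nominally viable state.

\begin{definition}[Braking rates]
The set of \emph{braking rates} of an envelope is
\begin{align*}
\calA=\calA(\calZ):=\{a\geq0\mid e^{-\theta A_a}\calZ\subseteq\calZ\ \ \forall\theta\geq0\}.
\end{align*}
\end{definition}

By Nagumo's theorem, this is a pointwise test on the boundary of $\calZ$. It involves neither $N$ nor $h$.

We call a complete motion $\bm y$ \emph{recurrent} if $\bm y(\cdot+\theta_n)\to\bm y$ locally uniformly for some sequence $\theta_n\to\infty$. Periodic motions are recurrent. The following assumption is used only for lower bounds.

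\begin{assumption}
\label{ass:rich}
The jets of complete $\calZ$-motions of class $C^k$ are dense in $\calZ$, and at least one such motion is not recurrent.
\end{assumption}

The first part excludes regions of the envelope that an agent can visit only at the beginning or the end of a motion, even without obstacles. Cor.~\ref{cor:convex} removes the assumption for compact convex envelopes that contain the origin in their interior.

\begin{example}
\label{ex:basic}
\emph{(a) Bounded derivatives.} Let $\calZ=\{\|z_i\|\leq c_i,\ 1\leq i\leq k\}$ with $c_i>0$. This covers limits on velocity, acceleration, jerk and snap. By \eqref{eq:A} and Nagumo's theorem, $a\in\calA$ if
\begin{align}
\label{eq:box}
i\,c_i\geq\sum_{l=2}^{i}\binom il a^{l-1}c_{i-l+1},\qquad 2\leq i\leq k.
\end{align}
This holds for small $a>0$. For $k=2$ it is also necessary, as one sees by taking $z_1$ and $z_2$ antiparallel and of maximal length. Hence $\calA=[0,2c_2/c_1]$ for $k=2$. In this case Ass.~\ref{ass:rich} holds: every interior jet is produced by a short acceleration pulse, and a motion with constant nonzero velocity is not recurrent.

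\emph{(b) Manipulators.} Let $k=2$, and let the torque be $M(z_0)z_2+C(z_0)[z_1,z_1]+g(z_0)$, where $C$ is bilinear and $M,M^{-1},C,g$ are continuous and bounded. Confine the torque and the velocity to compact convex sets, the latter containing the origin. With $\lambda=e^{-\theta}$, we have
\begin{align*}
e^{-\theta A_a}\zeta=\big(z_0,\ \lambda z_1,\ \lambda^2z_2-a\lambda(1-\lambda)z_1\big).
\end{align*}
The torque at this jet is the convex combination, with weights $\lambda^2$ and $1-\lambda^2$, of the original torque and $g-\frac{a\lambda}{1+\lambda}Mz_1$. Thus $a\in\calA$ if $g-\frac a2Mz_1$ is an admissible torque for all configurations and all admissible velocities $z_1$.

\emph{(c) Minimal speed.} On the components $z_1,\dots,z_k$, the matrix $A_a$ is triangular with eigenvalues $1,\dots,k$. Hence $e^{-\theta A_a}\to\Pi$, and
\begin{align}
\label{eq:rest}
\calA\neq\emptyset\quad\Longrightarrow\quad\Pi\calZ\subseteq\calZ.
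\end{align}
An envelope with a positive minimal speed, as imposed on the vehicle in \cite{Wiltz2023}, therefore has no braking rate.
\end{example}

\subsection{Time Horizon}

We first show that a braking rate yields one clock that stops every motion on its own path.

\begin{proposition}
\label{prop:brake}
Let $\calZ$ be an envelope, $a\in\calA$ and $\eps\in(0,1]$. There are a time $t_e$ and a smooth nondecreasing clock $s$, with $s(t)=t$ for $t\leq0$ and $s$ constant on $[t_e,\infty)$, that have the following property. For every $\calZ$-motion $\bm q$ on $[0,s(t_e)]$, the curve $\bm q\circ s$ is a $\calZ^\eps$-motion on $[0,\infty)$ with the same initial state. If $a>0$, then
\begin{align}
\label{eq:upper}
s(t_e)\leq\tfrac1a\log\tfrac1\eps+C,\qquad t_e\leq\tfrac2a\log\tfrac1\eps+C.
\end{align}
If $a=0$, then $s(t_e)\leq t_e\leq C/\eps$. The constant $C$ depends only on $k$, $a$ and $B$. In particular, $\Tout(\eps)\leq s(t_e)$ and $\Tin(\eps)\leq t_e$.
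\end{proposition}

\begin{proof}
\emph{Step 1.} Let $a>0$. For $\theta\geq0$, consider the clocks
\begin{align*}
\varphi_\theta(t):=-\tfrac1a\log(e^{-at}+\theta),\qquad\dot\varphi_\theta(t)=\frac1{1+\theta e^{at}},
\end{align*}
and let $G_\theta(t)$ be their matrices in \eqref{eq:chain}. From $\varphi_{\theta+\sigma}=\varphi_\sigma\circ\varphi_\theta$ we get $G_{\theta+\sigma}(t)=G_\theta(t)\,G_\sigma(\varphi_\theta(t))$. The clock $\varphi_\sigma$ has $\omega(t)=\sigma e^{at}\gamma(a)+O(\sigma^2)$. Therefore $\partial_\theta G_\theta=-(e^{-at}+\theta)^{-1}G_\theta A_a$, and
\begin{align}
\label{eq:logistic}
G_\theta(t)=\exp\big(-\log(1+\theta e^{at})\,A_a\big).
\end{align}
Since $a\in\calA$, this matrix maps $\calZ$ into itself.

\emph{Step 2.} Let $\eta=c\eps$ with a small constant $c\in(0,1)$. Set $\ell:=\dot\varphi_\eta$, $t_1:=1+\frac2a\log\frac1\eta$ and $t_e:=t_1+1$. Define $s$ by $s(0)=0$ and
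\begin{align*}
\lambda(t):=\big(1-\chi(t)(1-\ell(t))\big)\big(1-\chi(t-t_1)\big).
\end{align*}
As $\dot\ell=-a\ell(1-\ell)$, each derivative of $\ell$ is $O(\ell(1-\ell))$. On $[0,1]$, we have $1-\ell\leq\eta e^a$, so that $G=I+O(\eta)$. On $[1,t_1]$, the matrix $G$ is given by \eqref{eq:logistic}. On $[t_1,t_e]$, we have $\ell\leq\eta$, so that $G=\Pi+O(\eta)$. The error terms do not act on $z_0$. With \eqref{eq:rest}, a small choice of $c=c(k,a,B)$ thus gives $G(\omega(t))\calZ\subseteq\calZ^\eps$ for all $t$.

The rate is positive before $t_e$, so \eqref{eq:chain} holds there a.e. After $t_e$, the motion is at rest, and its jet lies in $\calZ$ by \eqref{eq:rest} and closedness. Finally, $s(t_e)\leq1+\int_0^\infty\ell\,dt=1+\frac1a\log(1+\frac1\eta)$, which gives \eqref{eq:upper}.

\emph{Step 3.} For $a=0$, take $\lambda(t):=1-\chi(\eta t)$ and $t_e:=1/\eta$. By \eqref{eq:triangular}, $G=e^{(\log\lambda)A_0}+O(\eta)$ before $t_e$, and we conclude as above.

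In both cases, we apply the same clock to all agents of a team. The joint configuration then stays on its original path, so $h\geq0$ is preserved. This gives the last claim.
\end{proof}

We turn to the converse. Let
\begin{align*}
\Gamma_\eps:=\{\omega\in\bbR^k\mid G(\omega)\calZ\subseteq\calZ^\eps\}.
\end{align*}
Under Ass.~\ref{ass:rich}, some $\zeta\in\calZ$ has $z_1\neq0$. Applying \eqref{eq:triangular} to this jet bounds $\lambda,\dot\lambda,\dots,\lambda^{(k-1)}$ one after the other. Hence $\Gamma_\eps$ is compact. The next lemma constructs a team that can brake only through a clock with values $\omega(t)$ in such a set.

\begin{lemma}
\label{lem:team}
Let Ass.~\ref{ass:rich} hold, and let $\eps\in(0,1]$ and $S>0$. There are $N$ and a complete $\calZ$-motion $\bm p$ of $N$ agents, injective and with $\dot{\bm p}\neq0$ on $[0,S]$, with the following property. Let $\calQ$ be the closure of $\bm p([0,\infty))$. Every $\calZ^\eps$-motion in $\calQ$ that starts in the state of $\bm p$ at time $0$ has the form $\bm p\circ s$ until $s$ reaches $S$. The clock satisfies $s(0)=0$, $\lambda(0)=1$, and $\omega(t)\in\Gamma_{2\eps}$ a.e.
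\end{lemma}

\begin{proof}
\emph{Step 1: Sampling the envelope.} Choose jets $\zeta^1,\zeta^2,\dots$ of complete $C^k$ $\calZ$-motions that are dense in $\calZ$, where $\zeta^1$ has nonzero velocity. Let $\Gamma^n$ be the set of those $\omega$ such that, for each $i\leq n$, some $\zeta$ with $\|\zeta-\zeta^i\|\leq1/n$ satisfies $G(\omega)\zeta\in\calZ^\eps$.

These sets are closed and decreasing, and their intersection is $\Gamma_\eps$. By \eqref{eq:triangular}, they are bounded once $1/n$ is less than the speed of $\zeta^1$. Moreover, $\Gamma_{2\eps}$ is a neighborhood of $\Gamma_\eps$, because $G$ is continuous and $\|\zeta-\Pi\zeta\|\leq B$ on $\calZ$. We can therefore fix $n$ such that $\Gamma^n\subseteq\Gamma_{2\eps}$ and $1/n$ is less than the speed of $\zeta^1$.

For $i\leq n$, the jet of the motion through $\zeta^i$ stays within $1/n$ of $\zeta^i$ on an open time interval. Take finitely many time shifts of this motion such that the shifted intervals cover $[0,S]$. All these shifts, for $i\leq n$, become agents of $\bm p$. Then $\dot{\bm p}\neq0$ on $[0,S]$. Hence there is $\rho>0$ with $\bm p(\sigma)\neq\bm p(\sigma')$ for $\sigma\in[0,S]$ and $0<|\sigma-\sigma'|\leq\rho$. These properties persist when agents are added.

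\emph{Step 2: Removing intersections.} Let $\bm y$ be the non-recurrent motion from Ass.~\ref{ass:rich}, and let $\theta_1,\theta_2,\dots$ be dense in $\bbR$. We add the agents $\bm y(\cdot+\theta_i)$, $i\leq l$. We claim that, for large $l$,
\begin{align}
\label{eq:separation}
\|\bm p(\sigma)-\bm p(\sigma')\|>1/l
\end{align}
whenever $\sigma\in[0,S]$, $\sigma'\geq0$ and $|\sigma-\sigma'|\geq\rho$.

Otherwise there are violating pairs $(\sigma_l,\sigma_l')$ for infinitely many $l$, and we may assume that $\sigma_l$ converges. Since $\bm y$ is Lipschitz and the $\theta_i$ are dense, $\bm y(\cdot+\sigma_l'-\sigma_l)\to\bm y$ locally uniformly. If $\sigma_l'-\sigma_l$ has a bounded subsequence, then $\bm y$ is periodic. If not, then $\sigma_l'-\sigma_l\to\infty$. In both cases $\bm y$ is recurrent, a contradiction.

\emph{Step 3: The clock.} By \eqref{eq:separation} and the choice of $\rho$, the curve $\bm p$ is injective on $[0,S]$. Near each point $\bm p(\sigma)$, $\sigma\in[0,S]$, the set $\calQ$ consists only of points $\bm p(\sigma')$ with $\sigma'$ near $\sigma$. On this arc, some coordinate of $\bm p$ has a $C^k$ inverse. Thus a motion in $\calQ$ that starts at $\bm p(0)$ equals $\bm p\circ s$ for a clock $s$, until $s$ reaches $S$. The initial velocity gives $\lambda(0)=1$. By \eqref{eq:chain} and Step~1, $\omega(t)\in\Gamma^n\subseteq\Gamma_{2\eps}$ a.e.
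\end{proof}

Next, we describe $\Gamma_{2\eps}$ near the identity clock. Define
\begin{align*}
\Omega&:=\{\omega\mid e^{-\theta A(\omega)}\calZ\subseteq\calZ\ \ \forall\theta\geq0\},\\
\calP&:=\{\omega\in\Omega\mid\omega_0=1\},\\
\Omega_\eta&:=\{0\}\cup\{c\,\omega\mid c>0,\ \omega_0=1,\ \dist(\omega,\calP)\leq\eta\}.
\end{align*}
Note that $\calA=\{a\geq0\mid\gamma(a)\in\calP\}$.

\begin{lemma}
\label{lem:cone}
Let Ass.~\ref{ass:rich} hold. Then $\calP$ is compact and convex, and possibly empty. For each $\eta>0$, all sufficiently small $\beta>0$, and all $\eps\in(0,1]$,
\begin{align}
\label{eq:cone}
\omega\in\Gamma_{2\eps},\quad \eps/\beta\leq\omega_0\leq\beta\quad\Longrightarrow\quad\omega\in\Omega_\eta.
\end{align}
\end{lemma}

\begin{proof}
The set $\Omega$ is a closed cone. It is convex by the Lie product formula, since $A(\omega)$ is linear in $\omega$.

Fix $\zeta\in\calZ$ with $z_1\neq0$, and let $0\neq\omega\in\Omega$. The velocity of $e^{-\theta A(\omega)}\zeta$ is $e^{-\theta\omega_0}z_1$. It is bounded, so $\omega_0\geq0$. Suppose that $\omega_0=0$, and let $\omega_{l-1}$ be the first nonzero entry. Then $A(\omega)$ is nilpotent and $(A(\omega)\zeta)_l=\omega_{l-1}z_1\neq0$. Hence $e^{-\theta A(\omega)}\zeta$ is a nonconstant polynomial in $\theta$ with constant configuration, which contradicts the bound $B$. Thus $\omega_0>0$ on $\Omega\setminus\{0\}$, and $\calP$ is compact.

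Similarly, let $0\neq\omega\in\Gamma_0$ have $\omega_0=0$. By \eqref{eq:triangular}, $G(\omega)$ is unipotent and $G(\omega)\zeta\neq\zeta$. Then $G(\omega)^n\zeta\in\calZ$ is a nonconstant polynomial in $n$, which is again impossible. Therefore
\begin{align}
\label{eq:rigid}
\Gamma_0\cap\{\omega_0=0\}=\{0\}.
\end{align}

If \eqref{eq:cone} fails for arbitrarily small $\beta$, then there are $\omega^n\in\Gamma_{2\eps_n}\setminus\Omega_\eta$ with $0<\omega^n_0\to0$ and $\eps_n/\omega^n_0\to0$. The compactness of $\Gamma_2$ and \eqref{eq:rigid} give $\omega^n\to0$. Set $\sigma_n:=\|\omega^n\|$, and pass to a subsequence with $\omega^n/\sigma_n\to\hat\omega$. For every $\zeta\in\calZ$,
\begin{align*}
\dist(\zeta-\sigma_nA(\hat\omega)\zeta,\calZ)\leq2\eps_n+o(\sigma_n)=o(\sigma_n).
\end{align*}
Nagumo's theorem yields $\hat\omega\in\Omega$. Hence $\hat\omega_0>0$ and $\omega^n/\omega_0^n\to\hat\omega/\hat\omega_0\in\calP$. This contradicts $\omega^n\notin\Omega_\eta$.
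\end{proof}

The last lemma shows that a function whose derivatives lie in such a cone cannot outgrow the exponentials that the cone admits.

\begin{lemma}
\label{lem:growth}
Let $\calC\subseteq\bbR^k$ be a closed convex cone on which $\|\omega\|\leq M\omega_0$. Let $b\in\bbR$ satisfy $\gamma(a)\notin\calC$ for all $a\geq b$. Then there is a constant $D$ such that
\begin{align*}
w(L)\leq De^{bL}w(0)
\end{align*}
for all $L>0$ and all positive functions $w$ on $[0,L]$ for which $w^{(k-2)}$ is Lipschitz and $(w,\dots,w^{(k-1)})\in\calC$ a.e.
\end{lemma}

\begin{proof}
Let $\Phi(L)$ be the supremum of $w(L)/w(0)$ over these functions, with $\Phi(L)=0$ if there are none. Then $\Phi(L+L')\leq\Phi(L)\Phi(L')$. Since $|\dot w|\leq Mw$, we also have $\Phi(L)\leq e^{ML}$. If $\Phi$ has a zero, it vanishes from there on, and the claim follows.

Otherwise $\Phi(L)\geq e^{-ML}$. By Fekete's lemma, $a:=\lim_{L\to\infty}L^{-1}\log\Phi(L)$ exists and is finite, and $\Phi(L)\geq e^{aL}$ for all $L$. It suffices to prove $\gamma(a)\in\calC$, because then $a<b$.

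Suppose that $\dist(\gamma(a),\calC)>0$. For a function $w$ as in the statement, set $v(t):=e^{-at}w(t)$. For $t_1<t_2$, convexity gives
\begin{align*}
\int_{t_1}^{t_2}e^{-at}\,(w,\dots,w^{(k-1)})\,dt\in\calC.
\end{align*}
We integrate by parts and use $|w^{(i)}|\leq Mw$ for $i\leq k-2$. The integral then differs from $\gamma(a)\int_{t_1}^{t_2}v\,dt$ by at most a constant times $v(t_1)+v(t_2)$. Hence there is $\kappa>0$, independent of $w$, $t_1$ and $t_2$, such that
\begin{align}
\label{eq:ends}
\kappa\int_{t_1}^{t_2}v\,dt\leq v(t_1)+v(t_2).
\end{align}
Let $L\geq1$. As $\Phi(2L)\geq e^{2aL}$, we can choose $w$ on $[0,2L]$ with $v(0)\leq2v(2L)$. By \eqref{eq:ends}, the function $I(r):=\int_{L-r}^{L+r}v\,dt$ satisfies $I'\geq\kappa I$. Consequently,
\begin{align*}
3v(2L)\geq\kappa I(L)\geq\kappa e^{\kappa(L-1)}I(1)\geq c\,e^{\kappa L}v(L),
\end{align*}
where $c>0$ is independent of $L$ because $|\dot v|\leq(M+|a|)v$. Thus $\Phi(L)\geq w(2L)/w(L)\geq\frac c3e^{(a+\kappa)L}$ for all $L\geq1$. This contradicts the definition of $a$.
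\end{proof}

We can now state the main result.

\begin{theorem}[Horizon trichotomy]
\label{thm:main}
Let $\calZ$ be an envelope that satisfies Ass.~\ref{ass:rich}. Then $\calA$ is compact, and the following holds as $\eps\to0$.
\begin{enumerate}
\item[(i)] If $a^\ast:=\max\calA>0$, then
\begin{gather*}
\Tout(\eps)=\frac{1+o(1)}{a^\ast}\log\frac1\eps,\\
\frac{1-o(1)}{a^\ast}\log\frac1\eps\leq\Tin(\eps)\leq\frac{2}{a^\ast}\log\frac1\eps+O(1).
\end{gather*}
\item[(ii)] If $\calA=\{0\}$, then both horizons are $O(1/\eps)$, and their ratios to $\log(1/\eps)$ tend to infinity.
\item[(iii)] If $\calA=\emptyset$, then $\Tout(\eps)=\Tin(\eps)=\infty$ for all sufficiently small $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
The set $\calA$ is compact by Lemma~\ref{lem:cone}, and Prop.~\ref{prop:brake} gives the upper bounds. It remains to prove the lower bounds.

\emph{Step 1: Clocks leave the identity slowly.} Choose any $b>\max\calA$ in cases (i) and (ii), and choose $b=0$ in case (iii). The closed set $\{\gamma(a)\mid a\geq b\}$ is disjoint from the compact set $\calP$. Hence it is disjoint from $\Omega_\eta$ for some $\eta>0$. Let $D\geq1$ be given by Lemma~\ref{lem:growth} for $\calC=\Omega_\eta$. Let $\beta\in(0,1)$ be small enough for \eqref{eq:cone}, and let $\eps<\beta^2/D$.

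Consider a clock with $s(0)=0$, $w(0)=0$ and $\omega\in\Gamma_{2\eps}$ a.e. Suppose that $w$ reaches $\beta$, for the first time at $t_2$. Let $t_1$ be the last time before $t_2$ with $w=\eps/\beta$. By \eqref{eq:cone}, $\omega\in\Omega_\eta$ a.e.\ on $[t_1,t_2]$. Lemma~\ref{lem:growth} and $\lambda\geq1-\beta$ on $[0,t_2]$ give
\begin{align}
\label{eq:lower}
\beta^2/\eps\leq De^{bt_2},\qquad s(t_2)\geq(1-\beta)t_2.
\end{align}

\emph{Step 2: The horizon $\Tout$.} Let $T>\Tout(\eps)$ be finite. Apply Lemma~\ref{lem:team} with $S=T+1$, and take $h:=-\dist(\cdot,\bm p([0,T]))$. The initial state of $\bm p$ lies in $\calV_T(\calZ)$. Hence some $\calZ^\eps$-motion from this state stays in $\bm p([0,T])$ forever. Its clock is bounded by $T$, so $w$ reaches $\beta$. By \eqref{eq:lower}, $T\geq(1-\beta)t_2$.

\emph{Step 3: The horizon $\Tin$.} Let $T>\Tin(\eps)$ be finite, and let $R$ bound $|\lambda|$ on $\Gamma_2$. Apply Lemma~\ref{lem:team} with $S=RT+1$, and take $h:=-\dist(\cdot,\calQ)$. The initial state of $\bm p$ lies in $\calV_\infty(\calZ)$. Hence some $\calZ^\eps$-motion from this state stays in $\calQ$ and is at rest at time $T$. Its clock cannot reach $S$ by then, and $\dot{\bm p}\neq0$ gives $\lambda(T)=0$. Thus $w$ reaches $\beta$, and $T\geq t_2$.

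In case (iii), we have $b=0$, and \eqref{eq:lower} contradicts $\eps<\beta^2/D$. So neither horizon is finite. In the other cases, both horizons are at least $\frac{1-\beta}{b}\log\frac{\beta^2}{D\eps}$. We divide by $\log(1/\eps)$ and let first $\eps\to0$, then $\beta\to0$, and finally $b\downarrow\max\calA$.
\end{proof}

\begin{remark}
The lower bounds are worst-case statements. They use teams whose size may grow with $T$ and $1/\eps$, and constraints that couple all agents. For a fixed team or a special class of constraints, a shorter horizon may suffice. If the $z_k$-sections of $\calZ^\eps$ are convex, the feasible sets in Steps~2 and~3 can be given a positive width: motions in arbitrarily thin neighborhoods of these sets would, by compactness, yield a motion in the sets themselves.
\end{remark}

\begin{example}
For Example~\ref{ex:basic}(a) with $k=2$, Thm.~\ref{thm:main} gives $\Tout(\eps)=(1+o(1))\frac{c_1}{2c_2}\log\frac1\eps$.

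For case (ii), let $d=1$, $k=2$ and $\calZ=\{|z_1|\leq1,\ |z_2|\leq z_1^2\}$, so that the control authority is proportional to the squared speed. Ass.~\ref{ass:rich} holds as in Example~\ref{ex:basic}(a). The formula in Example~\ref{ex:basic}(b) shows $0\in\calA$, and it excludes every $a>0$ at $(z_1,z_2)=(1,-1)$. At the same jet, $\omega\in\Gamma_{2\eps}$ implies $\lambda^2-\dot\lambda\leq(|\lambda|+2\eps)^2+2\eps$. Thus $\dot\lambda\geq-10\eps$ while $|\lambda|\leq1$, and the rate needs a time of at least $1/(20\eps)$ to fall to $1/2$. Steps~2 and~3 of the proof show that both horizons are at least $1/(40\eps)$. The upper bound in case (ii) is therefore attained.
\end{example}

\subsection{Linear Dynamics}

Consider a controllable linear agent whose controllability indices all equal $k$, and let $q$ be its Brunovsk\'y output. Convex limits on its state and input then give a convex envelope.

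\begin{corollary}
\label{cor:convex}
Let $\calZ$ be compact and convex with the origin in its interior. Let $\calZ_\ast$ be the closure of the set of jets of smooth complete $\calZ$-motions. If $\calA(\calZ_\ast)$ contains a positive number, then both horizons of $\calZ$ are $\Theta(\log(1/\eps))$. If $\calA(\calZ_\ast)$ equals $\{0\}$ or is empty, then they behave as in Thm.~\ref{thm:main}(ii) or (iii), respectively.
\end{corollary}

\begin{proof}
Let $\calZ$ contain the ball of radius $\rho$ about the origin. The set $\calZ_\ast$ satisfies Ass.~\ref{ass:rich}, since a small nonzero motion with compact support is not recurrent. By mollification, every complete $\calZ$-motion is a $\calZ_\ast$-motion.

For the lower bounds, note that the initial states in the proof of Thm.~\ref{thm:main} lie on a complete motion $\bm p$. Extend a $\calZ^\eps$-motion from such a state backwards by $\bm p$. This gives a complete motion in $(1+\eps/\rho)\calZ$, and hence in $(1+\eps/\rho)\calZ_\ast\subseteq\calZ_\ast^{C\eps}$. So the lower bounds for $\calZ_\ast$ with reserve $C\eps$ apply.

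For the upper bounds, let $L:=\log(1/\eps)\geq1$, $\theta:=C'L$, and
\begin{align*}
\psi(t):=1-\exp\big(-L\,\chi(2-2|t|/\theta)\big).
\end{align*}
This function equals $1-\eps$ near $0$ and vanishes for $|t|\geq\theta$. For $C'\geq1$, its first $k$ derivatives are $O((1-\psi)/C')$. Thus, for large $C'$, every $\calZ$-motion on $[-\theta,\theta]$ satisfies $\|j(\psi\bm q)-\psi\,j\bm q\|\leq\rho(1-\psi)$. By convexity, $\psi\bm q$ is a complete $\calZ$-motion.

Hence any $\calZ$-motion satisfies $(1-\eps)j\bm q(t)\in\calZ_\ast$ for a.e.\ $t$ at distance more than $\theta$ from the ends of its interval. We follow the motion for the time $\theta$ and then apply the clock of Prop.~\ref{prop:brake} for $\calZ_\ast$. By linearity, the jets then stay in $(1-\eps)^{-1}\calZ_\ast^\eps\subseteq\calZ^{C\eps}$. The horizons increase by at most $2\theta=O(\log(1/\eps))$.
\end{proof}

For stable all-pole plants, the test is explicit. Let $Q$ be a real monic Hurwitz polynomial of degree $k\geq2$, and consider
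\begin{align}
\label{eq:plant}
Q(\partial_t)\,\bm q=\bm v,\qquad|\bm v|\leq1,\qquad d=1.
\end{align}
Let $\calZ$ be the closure of the set of jets of the causal responses to smooth, compactly supported inputs with $|\bm v|\leq1$. It describes the plant on its reachable set. It is compact, and it satisfies Ass.~\ref{ass:rich} because a nonzero response decays and so is not recurrent. Let $r_a$ be the impulse response of the transfer function
\begin{align*}
\frac{Q(\nu+a)-Q(\nu)}{a\,Q(\nu)},
\end{align*}
which is read as $Q'/Q$ for $a=0$.

\begin{proposition}
\label{prop:plant}
For the plant \eqref{eq:plant}, a number $a\geq0$ is a braking rate if and only if $r_a$ is nonincreasing on $[0,\infty)$.
\end{proposition}

\begin{proof}
We have $r_a(0)=k$ and $r_a(t)\to0$. So $r_a$ is nonincreasing if and only if $\int_0^\infty|\dot r_a|\,dt\leq k$. Let $\xi(t):=\int_0^te^{a\tau}d\tau$. Let $\bm q$ be the response to a smooth, compactly supported input with $|\bm v|\leq1$, and set $\zeta:=j\bm q(0)$. By \eqref{eq:A}, $j(\xi\dot{\bm q})(0)=A_a\zeta$. The rule $Q(\partial_t)e^{at}=e^{at}Q(\partial_t+a)$, and its limit for $a=0$, give
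\begin{align}
\label{eq:variation}
Q(\partial_t)(\xi\dot{\bm q})=\xi\dot{\bm v}+e^{at}(k\bm v+\dot r_a*\bm v),
\end{align}
where $*$ denotes causal convolution.

Let $a\in\calA$ and $\bm v(0)=1$. The input is a linear function of the jet, and this function attains its maximum over $\calZ$ at $\zeta$. Its derivative in the direction $-A_a\zeta$ is therefore nonpositive. By \eqref{eq:variation}, $k+(\dot r_a*\bm v)(0)\geq0$. Taking the infimum over $\bm v$ gives $\int_0^\infty|\dot r_a|\,dt\leq k$.

Conversely, assume this inequality. For small $\sigma\geq0$ and $t\leq1$, define
\begin{align*}
\bm v_\sigma(t):=(1-\sigma ke^{at})\,\bm v(t-\sigma\xi(t))-\sigma e^{at}(\dot r_a*\bm v)(t).
\end{align*}
This input is smooth, vanishes for large negative $t$, and satisfies $|\bm v_\sigma|\leq1$. It can be cut off after time $0$, so the jet $\zeta_\sigma$ of its response at time $0$ lies in $\calZ$. By \eqref{eq:variation}, $\partial_\sigma\zeta_\sigma|_{\sigma=0}=-A_a\zeta$.

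Each component of $\zeta_\sigma$ is a multiple of $\bm v_\sigma(0)$ plus an integral of $\bm v_\sigma$ over $(-\infty,0]$ against a decaying exponential polynomial. Both $\bm v_\sigma(0)$ and the second term of $\bm v_\sigma$ are affine in $\sigma$. In the integral of the first term, we substitute $t'=t-\sigma\xi(t)$, which maps $(-\infty,0]$ onto itself. This moves all dependence on $\sigma$ into the kernel, whose first two $\sigma$-derivatives decay exponentially, uniformly for small $\sigma$. Hence $\partial_\sigma^2\zeta_\sigma$ is bounded independently of $\bm v$. Thus $\dist(\zeta-\sigma A_a\zeta,\calZ)\leq C\sigma^2$ on a dense subset of $\calZ$, and so on all of $\calZ$. Nagumo's theorem gives $a\in\calA$.
\end{proof}

\begin{example}
\label{ex:plants}
\emph{(a) Real poles.} Let the poles be $-\mu_1,\dots,-\mu_k$, and let $\mu:=\min_i\mu_i>0$. Then $r_a=\sum_{I\neq\emptyset}a^{|I|-1}g_I$, where $g_I\geq0$ is the convolution of the functions $e^{-\mu_it}$, $i\in I\subseteq\{1,\dots,k\}$. For $|I|\geq2$ and $i=\max I$, we have $\dot g_I=-\mu_ig_I+g_{I\setminus\{i\}}$. Summation gives $\dot r_a\leq((k-1)a-\mu)\,r_a$. Hence $a^\ast\geq\mu/(k-1)$, and the horizons are logarithmic.

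\emph{(b) A plant without a uniform horizon.} Let $Q(\nu)=(\nu+1)(\nu^2+2\nu+2)$. The impulse response of $1/Q$ is $e^{-t}(1-\cos t)\geq0$. So the plant has no overshoot, and each reachable position can be held by an admissible constant input. Since the plant is stable and controllable, it can be steered to rest in bounded time from its entire reachable set. Partial fractions give
\begin{align*}
r_a(t)=e^{-t}\Big(a^2+1-\operatorname{Re}\big[(a+\mathrm i)(a+2\mathrm i)e^{\mathrm it}\big]\Big).
\end{align*}
The amplitude $\sqrt{(a^2+1)(a^2+4)}$ exceeds $a^2+1$. Thus $r_a$ changes sign infinitely often for every $a\geq0$, and $\calA=\emptyset$. By Thm.~\ref{thm:main}, there is a fixed positive reserve for which no horizon serves all teams and all constraints.
\end{example}

\subsection{Construction of a CBF}

We now fix the true limits of an agent as $\calZ_0$, where $\calZ_c:=\{\zeta\mid m(\zeta)\geq c\}$ for a margin function $m$.

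\begin{assumption}
\label{ass:margin}
The function $m$ is $1$-Lipschitz and quasiconcave in $z_k$. There are $\delta>0$ and $a\geq0$ such that $\calZ_{-\delta}$ is an envelope with bound $B$, and $a\in\calA(\calZ_c)$ for all $c\in[0,\delta]$.
\end{assumption}

For instance, by \eqref{eq:box}, the function $m=\min_{1\leq i\leq k}(c_i-\|z_i\|)$ satisfies Ass.~\ref{ass:margin} for $\delta<\min_ic_i$ and small $a>0$.

We modify the max-min problem of \cite{Wiltz2023} by moving the limits of the agents into its objective. For $T\in[1,\infty]$, define
\begin{align}
\label{eq:H}
H_T(x):=\sup_{\bm q}\min\Big\{\delta,\ &\inf_{t\geq0}h(\bm q(t)),\nonumber\\
&\min_{i\leq N}\essinf_{t\geq0}m(j\bm q_i(t))\Big\}.
\end{align}
The supremum runs over all team motions with initial state $x$ that are constant on $[T,\infty)$. For $T=\infty$ there is no terminal condition. For finite $T$, problem \eqref{eq:H} involves only the interval $[0,T]$ and the final jet at rest. We measure team states and team configurations by the maximum of the Euclidean norms of the agents, and $L_h$ denotes the Lipschitz constant of $h$ in this norm.

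\begin{theorem}
\label{thm:cbf}
Let Ass.~\ref{ass:margin} hold and let $T\in[1,\infty]$.
\begin{enumerate}
\item[(a)] $H_T$ is Lipschitz continuous with constant $C_k\max\{1,L_h\}$, where $C_k$ depends only on $k$.
\item[(b)] $H_T$ is a CBF with $H_T\leq h$. Its zero-superlevel set is $\calS_T(\calZ_0)$ for $T<\infty$, and it is the viability kernel $\calV_\infty(\calZ_0)$ for $T=\infty$.
\item[(c)] There are $C$ and $T_0$, depending only on $k$, $a$ and $B$, such that on $\calV_\infty(\calZ_0)$ and for $T\geq T_0$,
\begin{align*}
0\leq H_\infty-H_T\leq\begin{cases}Ce^{-aT/2}&\text{if }a>0,\\ C/T&\text{if }a=0.\end{cases}
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) From each state, some smooth curve comes to rest by time $1$, so $H_T$ is finite. Let $x,x'$ be two states, and let $\bm q$ be a candidate for $x$. To each agent, add $1-\chi(t)$ times the polynomial of degree at most $k-1$ whose derivatives at $0$ are the corresponding entries of $x'-x$. The result is a candidate for $x'$, and it agrees with $\bm q$ for $t\geq1$. Each jet changes by at most $C_k$ times the distance between $x$ and $x'$. The claim follows from the Lipschitz continuity of $h$ and $m$, and by symmetry.

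(b) The bound $H_T\leq h$ follows by evaluating at $t=0$. Let $c:=H_T(x)\geq0$. For each $c'\in(-\delta,c)$, a maximizing sequence eventually consists of $\calZ_{c'}$-motions with $h\geq c'$. The $z_k$-sections of $\calZ_{c'}$ are convex. By compactness, the supremum is attained by a $\calZ_c$-motion with $h\geq c$. This identifies the zero-superlevel sets.

Let $\bm x$ be the state along the maximizer. Each forward shift of the maximizer is again a candidate, so $H_T(\bm x(t))\geq H_T(x)$ for all $t\geq0$. The set $\calZ_0$ is closed and has bounded convex $z_k$-sections. Hence there are $\sigma_n\downarrow0$ and $u\in\calU(x)$ with $(\bm x(\sigma_n)-x)/\sigma_n\to f(x,u)$. By (a), the upper limit in Def.~\ref{def:cbf} is nonnegative for this $u$.

(c) Clearly $H_T\leq H_\infty$. Let $c:=H_\infty(x)\in[0,\delta]$, and take a maximizer. We apply Prop.~\ref{prop:brake} to $\calZ_c$, with $\eps=Ce^{-aT/2}$ if $a>0$ and with $\eps=C/T$ if $a=0$. For suitable $C$ and $T_0$, we have $\eps\leq1$ and $t_e\leq T$. The reparametrized motion has $h\geq c$, and its jets lie in $\calZ_c^\eps\subseteq\calZ_{c-\eps}$. Thus $H_T(x)\geq c-\eps$.
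\end{proof}

\section{Relation of the Braking Rates and MPC}
\label{sec:mpc}

The MPC scheme with a general cost in \cite{Wiltz2023} uses a known control-invariant terminal set. If a braking rate exists, safety can be ensured without a terminal constraint.

Consider the following scheme with sampling time $\Delta t$. At each sampling instant, search for a $\calZ$-motion on $[0,T]$ that starts in the current state and satisfies $h\geq0$. Any cost may be used to select it. If a motion is found, follow it for the time $\Delta t$. If none is found, follow the remainder of the previous plan with the clock $s$ of Prop.~\ref{prop:brake} from then on.

\begin{corollary}
Let $\calZ$ be an envelope, $a\in\calA$, $\eps\in(0,1]$ and $T\geq\Delta t+s(t_e)$. If the first search succeeds, then the closed loop is a $\calZ^\eps$-motion with $h\geq0$ for all $t\geq0$, for every $N$ and $h$.
\end{corollary}

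\begin{proof}
Up to the first failure, the closed loop is a feasible $\calZ$-motion. At a failure, the remainder of the previous plan starts in the current state and has duration $T-\Delta t\geq s(t_e)$. Thus Prop.~\ref{prop:brake} applies.
\end{proof}

\begin{remark}
The corollary asserts safety, not recursive feasibility. The fallback requires no optimization, and the agents only have to agree on its starting time. Under Ass.~\ref{ass:rich} and with $a=a^\ast>0$, the horizon is asymptotically the shortest possible. Indeed, for $T<\Tout(\eps)$, some team has a feasible first plan although no $\calZ^\eps$-motion keeps it safe. In the terms of \cite{Wiltz2023}, the set $\calV_T(\calZ)$ with $T>\Tout(\eps)$ is a known subset of the unknown control-invariant set $\calV_\infty(\calZ^\eps)$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For envelopes that satisfy Ass.~\ref{ass:rich}, a prediction horizon that serves all static configuration constraints and all team sizes exists at every reserve exactly when the envelope has a braking rate. The horizon is logarithmic in the inverse reserve exactly when some braking rate is positive. Compact convex envelopes with the origin in their interior obey the same classification after they are reduced to their complete motions. Under Ass.~\ref{ass:margin}, a braking rate yields Lipschitz continuous CBFs whose loss with respect to the infinite horizon is bounded independently of the obstacles and the team. Moving obstacles, and agents whose limits cannot be expressed through derivatives of the constrained configuration, are not covered.

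\end{document}
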